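# Descent Paths in Neural Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer sigmoid network with $N-1$ hidden units can be trained on $N$ examples, from any initial weights, along a path on which no individual error increases. In dimension $d$, about $2N/d$ units already suffice to fit the data, and the known examples that require the larger number are specially constructed. We show that it is required on typical data. For Gaussian inputs with $N^\epsilon\le d\le N^{1/2-\epsilon}$ and almost every choice of labels, a network with $N-2$ units has an open set of weights from which no descent path approaches the optimum. For a noisy target depending on one coordinate this happens at every width up to $N-2$, and the trapped network does essentially no better than a constant. For rectifiers we show that width proportional to $N$ is needed on every input set in general position with $d\le N/4$.

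## 1 Introduction

Local training methods rely on there being a downhill route from the initial weights to a good solution. Koiran and Shawe-Taylor [8] discuss several such methods. One walks through the regions of linearity of a network until it reaches a local minimum. Another builds on the linear programming algorithm of Shawe-Taylor and Cohen [14], which forbids any individual error to increase, in order to avoid the local minima at infinity caused by saturation. Behind both lies the question of how large a network must be before a downhill route is certain to exist.

It has long been known that about one hidden unit per example is enough [11, 18]. Venturi, Bandeira and Bruna [16] and Nguyen [10] state this in terms of paths. Such a network has about $Nd$ weights for $N$ equations, whereas $O(N/d)$ units can fit data in general position [2, 4]. One might hope that the smaller number is the relevant one on typical data. The results of Soudry and Carmon [15] and of Karhadkar et al. [7] point in this direction, though they concern only differentiable minima or most regions of weight space.

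The negative results that we know of leave the question open. The constructions of [9, 16] use specially chosen data. So does the closest one, by Sharifnassab, Salehkaleybar and Golestani [13], who trap a network of $n$ rectifiers with some training sets of size $n+2d-2$. Safran and Shamir [12] treat Gaussian inputs, but for small networks and the population error. The local minima of [5, 19] occur for generic inputs, but they also occur at widths where descent paths always exist, so they need not block descent.

Our results are as follows.

1. For Gaussian inputs and almost every label vector, the classical width $N-1$ cannot be lowered by a single unit (Theorem 3.2). This holds for the logistic sigmoid, for $\tanh$, and for the linear bounded sigmoid of [8]. The network may have nearly $N^{3/2}$ weights.

2. If the labels come from a noisy target such as a single sigmoid unit, there are traps at every width from $1$ to $N-2$. The error in them is essentially that of the best constant (Theorem 3.3).

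3. For rectifiers, every input set in general position, in any dimension, has traps up to width $(N-3d)/2$ for an open set of labels (Theorem 4.1).

That saturation can create local minima is an old observation [1, 14]. The difficulty here is to immobilize about $Nd$ weights with only $N$ residuals, on data that we do not choose. We do this by finding one residual vector that immobilizes a very large family of units at once.

Section 2 gives the definitions. Section 3 treats saturating activation functions and Section 4 treats rectifiers. The last section discusses what remains open.

## 2 Definitions

The examples are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,N$, with $N>d$. The inputs are in *general position* if any $d+1$ of them are affinely independent. A network with $n$ hidden units and its error are
$$F(x)=b+\sum_{j=1}^n a_j\,\phi(v_j(x)),\qquad E=\sum_{i=1}^N\big(F(x_i)-y_i\big)^2,$$
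where the $v_j$ are affine functions. All weights and thresholds are trained. We write $\mathbf 1$ for the all-ones vector and $|\cdot|$ for the Euclidean norm.

A *valley* is a path component of a set $\{E<t\}$ in weight space, and its *floor* is the infimum of $E$ on it. It is *spurious* if its floor exceeds $\inf E$. A valley is open, and a continuous path along which $E$ does not increase cannot leave it.

Put $\gamma(t)=1-\phi(t)$. We call $\phi$ *saturating* if it is continuous, odd and nondecreasing, tends to $1$ at $+\infty$, and for all $c,\eta>0$ there is a $\delta>0$ such that
$$\gamma(t)\le\delta\quad\Longrightarrow\quad\gamma((1+c)t)\le\eta\,\gamma(t).\tag{1}$$
Examples are $\tanh$, $\operatorname{erf}$ and the linear bounded sigmoid $\max(-1,\min(1,t))$. Logistic networks are $\tanh$ networks after an invertible linear change of weights, so they are covered too.

A *pattern* is a vector $h\in\{-1,1\}^N$ for which some affine $v$ has $h_iv(x_i)>0$ for all $i$. We then say that $v$ *realizes* $h$.

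## 3 Saturating activation functions

Throughout this section $\phi$ is saturating.

### 3.1 The width threshold

We first recall the two classical bounds [2, 16] in the form that we need.

**Proposition 3.1** *Let the inputs be in general position.*

*(a) If $n\ge N-1$, every weight vector is joined to one of zero error by a path on which no individual error increases.*

*(b) If $n\ge2\lceil N/d\rceil$, then $\inf E=0$.*

**Proof.** (a) The vectors $(\phi(v(x_i)))_i$ span $\mathbb R^N$ together with $\mathbf 1$, because their limits include all threshold patterns along a generic direction. Suppose that $\mathbf 1$ and the vectors of the $n$ current units do not span. Then they are dependent. Moving $(b,a)$ along a dependence keeps the outputs fixed and brings the output weight of a redundant unit to zero. That unit can now be moved freely so as to increase the rank. Once the rank is $N$, move $(b,a)$ along a segment to an exact solution. All errors shrink by the same factor.

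(b) Split the inputs into $\lceil N/d\rceil$ groups of size at most $d$. For each group take an affine $v$ vanishing on it and at no other input. As $\Lambda\to\infty$, the function $\phi(\Lambda v+v')-\phi(\Lambda v)$ tends to $0$ at the other inputs. On the group it takes any prescribed values in $(-1,1)$, for a suitable affine $v'$. $\square$

Fix $0<\epsilon\le1/4$. For the rest of the section the $x_i$ are independent standard Gaussian vectors, and
$$N^\epsilon\le d\le N^{1/2-\epsilon}.$$

**Theorem 3.2** *With probability tending to one as $N\to\infty$, the inputs have the following property. For every label vector whose coordinates are linearly independent over $\mathbb Q$, the network with $N-2$ hidden units has a spurious valley.*

Almost every label vector satisfies this condition. For such data the width from which spurious valleys disappear is therefore exactly $N-1$.

Write $\ell_i$ for the first coordinate of $x_i$, and $\bar y$ for the mean label.

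**Theorem 3.3** *Fix $\sigma>0$ and a bounded measurable $f$ with $\mathbb E[\ell_1f(\ell_1)]\ne0$. Let $y_i=f(\ell_i)+\sigma g_i$, with independent standard Gaussian noise $g_i$. With probability tending to one, for every $n=1,\dots,N-2$ the network with $n$ hidden units has a spurious valley whose floor is at least*
$$\sum_{i=1}^N(y_i-\bar y)^2-\frac1N.$$

Both theorems are proved in Section 3.4.

### 3.2 Locked units

Fix $s\in\{-1,1\}^N$, which will be the sign of the residual. Call $k$ a *guard* of the pattern $h$ if $h_k=s_k$. We say that $h$ is *locked by $s$* if every nonzero affine $v$ with $h_kv(x_k)\ge0$ at all guards has $h_iv(x_i)>0$ at all other examples. Informally, the hyperplane of the unit cannot reach an example where a change would help without first crossing one where it hurts.

**Lemma 3.4** *Let $h^1,\dots,h^n$ be locked by $s$, with $\mathbf 1,h^1,\dots,h^n$ linearly independent. Suppose that*
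$$y=b\mathbf 1+\sum_ja_jh^j+r,$$
*where all $a_j>0$, all $s_ir_i>0$, and $r$ is orthogonal to $\mathbf 1$ and to every $h^j$. Then the network with $n$ units has a valley with floor $|r|^2$.*

**Proof.** The constants in this proof may depend on the data. Let $h$ be one of the $h^j$. It is not constant, and it has guards because $\langle r,h\rangle=0$. Let $\mathcal C$ be the closed cone of affine $v$ with $h_kv(x_k)\ge0$ at all guards. By compactness, $h_iv(x_i)\ge c|\nabla v|$ for all $v\in\mathcal C$ and all non-guards $i$.

Let $v$ realize $h$, and let $m$ be the least value of $|v|$ at a guard. Since $v$ takes both signs on the inputs, $m\le C|\nabla v|$. For a non-guard $i$ the function $v-h_im$ lies in $\mathcal C$. Hence
$$|v(x_i)|\ge m+c|\nabla v|\ge(1+c')m.\tag{2}$$

Now consider a network with weights $b',a'_j,v_j$. Put
$$e_{ji}=1-h^j_i\phi(v_j(x_i))\ge0,\qquad e_j=\max_ie_{ji},$$
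and let $D$ be the largest of the numbers $|b'-b|$, $|a_j'-a_j|$ and $e_j$. Suppose that $D\le\delta$, with $\delta$ small. Then $v_j$ realizes $h^j$ and $e_{ji}=\gamma(|v_j(x_i)|)$. By (1) and (2), $e_j$ is attained at a guard, and $e_{ji}\le\eta e_j$ at every non-guard, where $\eta$ is as small as we please. Since $r_ih_i^j=|r_i|$ at guards,
$$\sum_ir_ih^j_ie_{ji}\ge\tfrac12e_j\min_i|r_i|.$$
Write the output vector as $y-r+\Delta$. The orthogonality of $r$ gives
$$E=|r|^2+2\sum_ja_j'\sum_ir_ih_i^je_{ji}+|\Delta|^2\ \ge\ |r|^2+c\sum_je_j+|\Delta|^2.$$
Linear independence gives $|\Delta|\ge cD-C\sum_je_j$. Thus $E\ge|r|^2$ when $D\le\delta$, and there is a $\kappa>0$ such that $E\ge|r|^2+\kappa$ when $D=\delta$.

Finally take $b'=b$, $a'=a$, and let $v_j$ be $\Lambda$ times a function realizing $h^j$. As $\Lambda\to\infty$ we have $D\to0$ and $E\to|r|^2$. For large $\Lambda$ these networks lie in one component of $\{E<|r|^2+\kappa\}$, and $D<\delta$ throughout that component. $\square$

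For the linear bounded sigmoid the floor is attained at finite weights, which form a local minimum in the usual sense.

### 3.3 Finding many locked units

From now on $c$ and $C$ denote positive constants independent of $N$ and $d$, and $N$ is large. Put $L=\ln N$ and $K=N^5$. We write $A\preceq B$ for $A\le L^CB$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, and an event is *overwhelmingly likely* if its complement has negligible probability.

Consider independent, identically distributed pairs $(x_i,r_i)$, called the *sample*, with the following properties.

- **(R1)** The pair $(\ell_i,r_i)$ is independent of the other $d-1$ coordinates of $x_i$.
- **(R2)** $Kr_i$ is an integer. Given $x_i$, each multiple of $1/K$ in $[-1,1]$ has probability at least $c/K$.
- **(R3)** $\mathbb E\exp(cr_i^2)\le2$ and $|\mathbb E[r_i\ell_i]|\ge c$.

Let $s_i=1$ if $r_i\ge0$ and $s_i=-1$ otherwise. Call $r$ *rigid* if every vector orthogonal to $r$ is a nonnegative combination of patterns that are locked by $s$ and orthogonal to $r$.

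**Proposition 3.5** *The probability that $\sum_ir_i=0$ and $r$ is not rigid is negligible.*

To prove this we lock a random unit by changing few of its values. We then show that conditioning on exact orthogonality to $r$ leaves it spread out in every direction.

#### 3.3.1 Locking a random unit

A *trial* is a pair $(w,\theta)$ of independent random variables, independent of the sample. The vector $w\in\mathbb R^d$ has first coordinate zero, and its other coordinates are independent $\mathcal N(0,1/d)$. The number $\theta$ is uniform on $[-\Theta,\Theta]$, where $\Theta=L^2/\sqrt N$. We write $\mathbb A$ for the average over trials with the sample fixed. Put
$$t_i=\langle w,x_i\rangle,\qquad T_i=t_i-\theta\ell_i,\qquad p_i=\operatorname{sign}t_i,\qquad q_i=\operatorname{sign}T_i.$$

Let $I=\{i:|T_i|\le1\}$ and $G_0=\{i\in I:s_iT_i>0\}$. Call a set of indices *feasible* if some affine $v$ has $s_kv(x_k)>0$ on it. Starting from the feasible set $G_0$, scan the rest of $I$ in order, and add each index that keeps the set feasible. Call the result $G$, and define
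$$h_i=\begin{cases}s_i&i\in G,\\-s_i&i\in I\setminus G,\\q_i&i\notin I,\end{cases}\qquad\qquad B=\langle r,h\rangle.$$
Given the inputs and the trial, $h$ depends only on the $r_i$ with $i\in I$. Finally put
$$\mu=\sqrt{2/\pi}\;\mathbb E[r_1\ell_1],\qquad\alpha=\frac{dL^3}N,\qquad\beta=\alpha L,\qquad\psi_i=\frac{\beta^2}{\beta^2+T_i^2}.$$

**Lemma 3.6** *It is overwhelmingly likely that all but a negligible fraction of the trials are* good, *in the following sense:*

*(i) $h$ is a pattern and is locked by $s$;*

*(ii) $\sum_{i:\,h_i\ne q_i}1/\psi_i\preceq d$;*

*(iii) $|\langle r,p\rangle|\le L\sqrt N$ and $|B-\langle r,p\rangle+\mu N\theta|\preceq N^{(1-\epsilon)/2}$.*

**Proof.** All but a negligible fraction of trials have $\big||w|-1\big|\le L/\sqrt d$. By Fubini's theorem and Markov's inequality, it suffices to fix such a trial and show that (i)–(iii) are overwhelmingly likely, uniformly in the trial. Let $T$ be the linear function with $T(x_i)=T_i$.

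For affine $v$ consider the set
$$R_v=\{(x,s):\ |T(x)|\le1,\ sT(x)>0,\ sv(x)<0\}.$$
These sets have Vapnik–Chervonenkis dimension at most $d+1$. By the $\varepsilon$-net theorem [3], the probability that the sample misses some $R_v$ of measure greater than $dL^2/N$ is at most $C(2N)^{d+1}2^{-dL^2/2}$, which is negligible. We may therefore assume that $R_v$ has measure at most $dL^2/N$ whenever $s_kv(x_k)\ge0$ on $G_0$.

Take such a $v\ne0$. Write $v=\lambda T+Y$, where $Y(x)=z_0+\langle z,x\rangle$ and $z\perp\nabla T$, and put $\nu=(z_0^2+|z|^2)^{1/2}$. For Gaussian $x$, the variable $Y$ is independent of $T$, and $|Y|\ge\nu/2$ with probability at least $c$. By (R2), each value of $s$ has conditional probability at least $c$.

If $\nu>0$, then $Tv<0$ whenever $|Y|\ge\nu/2$, $TY<0$ and $|\lambda T|<\nu/2$. So $R_v$ has measure at least $c\min(1,\nu/|\lambda|)$. It follows that $\nu\le\alpha|\lambda|$. If $\lambda$ were negative, $R_v$ would then have measure at least $c$. Hence, after multiplication by a positive number,
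$$v=T+Y\quad\text{with}\quad\nu\le\alpha.\tag{3}$$

An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$, except with probability $2e^{-ct^2}$ [17]. By a union bound it is overwhelmingly likely that, for all index sets $J$ and all $Y$ with $\nu\le\alpha$,
$$\sum_{i\in J}Y(x_i)^2\le C\alpha^2(d+|J|L).\tag{4}$$
In particular $|Y(x_i)|\preceq d^{3/2}/N$, so $|Y(x_i)|<1$ for every $i$.

(i) Let $v\ne0$ satisfy $s_kv(x_k)\ge0$ on $G$. By (3) and the last bound, $h_iv(x_i)>0$ for $i\notin I$. Suppose that $s_iv(x_i)\ge0$ for some $i\in I\setminus G$. The inputs are almost surely in general position, so those at which $v$ vanishes are affinely independent. A small perturbation of $v$ gives them any desired signs. Then $G\cup\{i\}$ is feasible, contrary to the construction of $G$. Hence $h_iv(x_i)>0$ for all $i\notin G$. As $G$ is feasible and consists of guards, $h$ is a locked pattern.

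(ii) Let $v=T+Y$ realize $h$, as in (3). Where $h_i\ne q_i$ we have $|T_i|\le|Y(x_i)|$. Let $J$ be the set of these indices for which $|T_i|>\beta$. By (4),
$$|J|\le\sum_{i\in J}\frac{T_i^2}{\beta^2}\le\frac{C(d+|J|L)}{L^2}.$$
So $|J|\le d$ and $\sum_J1/\psi_i\le2d$. Each remaining index contributes at most $2$. By Chernoff's bound it is overwhelmingly likely that at most $2\beta N\preceq d$ indices have $|T_i|\le\beta$.

(iii) By (R1) and (R3), the terms $r_ip_i$ are independent, symmetric and subgaussian. This gives the first bound. The terms $r_i(q_i-p_i)$ have mean $-\mu\theta/|w|+O(\Theta^3)$ and variance $O(\Theta)$, and it is overwhelmingly likely that all $|r_i|\le L$. Bernstein's inequality therefore gives
$$|\langle r,q-p\rangle+\mu N\theta|\preceq N^{1/4}+\sqrt{N/d},$$
where the second term comes from replacing $|w|$ by $1$. By (ii), $|\langle r,h-q\rangle|\preceq d$. Each of these three terms is at most $N^{(1-\epsilon)/2}$. $\square$

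#### 3.3.2 Moment estimates

The next lemma uses the near-orthogonality of high-degree Hermite polynomials at different inputs, as in [4].

**Lemma 3.7** *It is overwhelmingly likely that the following holds for every unit vector $u\in\mathbb R^N$. The variable $U=\langle u,p\rangle$ satisfies*
$$\mathbb AU=0,\qquad\mathbb AU^2\ge c,\qquad\mathbb AU^4\le C(\mathbb AU^2)^2.$$
*If moreover $\langle u,\ell\rangle=0$, then $\mathbb A\langle u,q-p\rangle^2\preceq d^{-1/2}$.*

**Proof.** We may assume that all $|\ell_i|\le L$, and that each entry of the covariance matrix of the Gaussian variables $t_i$ is within $L/\sqrt d$ of the corresponding entry of the identity. Normalize $t_i$ to a standard Gaussian $z_i$. Correlations between distinct $z_i$ are at most $\rho=2L/\sqrt d$ in absolute value. With $k=\lceil10/\epsilon\rceil$ we have $(2\rho)^k\le N^{-4}$.

The mean of $U$ is zero by symmetry. Write $\operatorname{sign}=P+H$, where $P$ is the part of the Hermite expansion of degree less than $k$, and correspondingly $U=U_1+U_2$. These two parts are orthogonal. We use two standard facts [6]:

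- a polynomial of degree at most $k$ in Gaussian variables has $L^4$ norm at most $3^{k/2}$ times its $L^2$ norm;
- if the projection of $z_i$ on the span of some other $z_j$ has $L^2$ norm $\rho'$, then the conditional expectation of $H(z_i)$ given those $z_j$ has $L^2$ norm at most $\rho'^k\|H\|_2$.

For at most three other variables $\rho'\le2\rho$. Hence a product of two or four factors $H(z_i)$, in which some index occurs exactly once, has mean $O(N^{-4})$. Since $\sum|u_i|\le\sqrt N$,
$$\mathbb AU_2^2=\|H\|_2^2+o(1),\qquad\mathbb AU_2^4\le3\|H\|_4^4+o(1).$$
The function $H$ is nonzero and depends only on $\epsilon$. Together with the first fact, applied to $U_1$, this proves the moment bounds.

For the last claim fix $\theta$. The difference $q_i-p_i$ equals $-2\operatorname{sign}(\theta\ell_i)$ when $t_i$ lies between $0$ and $\theta\ell_i$, and vanishes otherwise. Its mean square is $\preceq N^{-1/2}$. For $i\ne j$, the density of $(t_i,t_j)$ on the relevant rectangle is $(1+O(\rho))/2\pi$. The mean of $(q_i-p_i)(q_j-p_j)$ is therefore
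$$\frac2\pi\theta^2\ell_i\ell_j\,(1+O(\rho)).$$
Multiply by $u_iu_j$ and sum over $i\ne j$. The main terms have a nonpositive sum, because $\langle u,\ell\rangle=0$. The errors contribute at most $C\rho\,\Theta^2L^2N\preceq d^{-1/2}$. $\square$

#### 3.3.3 Exact orthogonality

Put $Z=|\mu|N\Theta/\pi$, and define a nonnegative measure $Q$ on trials by
$$Q(\psi)=\pi KZ\;\mathbb A\big[\psi\,1_{B=0}\big].$$
We compare it with a smoothed version. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\hat\chi(x)=\int\chi(\tau)e^{\mathrm i\tau x}d\tau$, and put
$$\tau_0=L/\sqrt N,\qquad W=Z\tau_0\,\hat\chi(\tau_0B).$$
Then $|W|\le CL^3$.

**Lemma 3.8** *Fix a family of $N^{O(1)}$ functions $\psi$ of the inputs and the trial, each bounded by $4$ in absolute value. It is overwhelmingly likely that both of the following hold.*

*(a) If $\sum r_i=0$, then $Q(\psi)-\mathbb A[W\psi]$ is negligible, uniformly over the family.*

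*(b) Outside a negligible set of $w$, the average of $W$ over $\theta$ is $1+o(1)$, uniformly.*

**Proof.** (a) If $\sum r_i=0$, then $B=-2\sum_{h_i=-1}r_i$ is a multiple of $2/K$. Thus $\pi K1_{B=0}=\int_{|\tau|\le\pi K/2}e^{\mathrm i\tau B}d\tau$, and
$$|Q(\psi)-\mathbb A[W\psi]|\le Z\int_{\tau_0\le|\tau|\le\pi K/2}\big|\mathbb A[\psi e^{\mathrm i\tau B}]\big|\,d\tau.\tag{5}$$
We bound the expectation of the right side without conditioning on $\sum r_i$.

Take two independent trials, and mark the second by primes. Then
$$\mathbb E\big|\mathbb A[\psi e^{\mathrm i\tau B}]\big|^2=\mathbb E\,\mathbb A\,\mathbb A'\big[\psi\psi'e^{\mathrm i\tau(B-B')}\big].$$
Let $J=\{i:T_i>1,\ T_i'<-1\}$. Except with negligible probability, $w$ and $w'$ are nearly orthonormal and $|J|\ge cN$.

Condition on both trials, on all inputs, and on the $r_i$ with $i\notin J$. Since $J$ is disjoint from $I\cup I'$, this fixes $h$ and $h'$, as well as $\psi$ and $\psi'$. Now $B-B'$ is a constant plus $2\sum_Jr_i$, and these $r_i$ are independent. By (R2), the law of each dominates a constant multiple of the uniform law on $\{0,1/K,\dots,1-1/K\}$. Under that uniform law the mean of $e^{2\mathrm i\tau r_i}$ has modulus
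$$\frac{|\sin\tau|}{K|\sin(\tau/K)|}\le1-c\min(1,\tau^2)\qquad(0<|\tau|\le\pi K/2).$$
So on the range of integration in (5), the conditional mean of $e^{\mathrm i\tau(B-B')}$ has modulus at most $e^{-cN\tau_0^2}=e^{-cL^2}$.

The right side of (5) therefore has negligible expectation. Markov's inequality and a union bound prove (a).

(b) The function $\hat\chi$ is Lipschitz. On a good trial, replacing $B$ by $\langle r,p\rangle-\mu N\theta$ thus changes $W$ by $\preceq N^{-\epsilon/2}$. Outside a negligible set of $w$, the bad values of $\theta$ form a negligible fraction, and $|\langle r,p\rangle|\le L\sqrt N$. Since $p$ does not depend on $\theta$, the average after the replacement is
$$\frac{Z\tau_0}{2\Theta}\int_{-\Theta}^{\Theta}\hat\chi\big(\tau_0(\langle r,p\rangle-\mu N\theta)\big)\,d\theta=\frac1{2\pi}\int_{\mathcal I}\hat\chi,$$
where $\mathcal I$ has centre of modulus at most $L^2$ and half-length $|\mu|L^3$. This tends to $\chi(0)=1$. $\square$

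**Proof of Proposition 3.5.** Apply Lemma 3.8 to the products of at most four of the $p_i$, including the empty product, to the products $(q_i-p_i)(q_j-p_j)$, and to the $\psi_i$. Assume the conclusions of Lemmas 3.6–3.8. Assume also that $\langle r,\ell\rangle\ne0$, which is overwhelmingly likely by (R3).

Suppose that $\sum r_i=0$ and $r$ is not rigid. By separation there is a nonzero $u'\perp r$ with $\langle u',h\rangle\le0$ for every locked pattern $h\perp r$. Subtracting a multiple of $r$ and normalizing, we obtain a unit vector $u\perp\ell$ satisfying the same inequalities. In particular,
$$\langle u,h\rangle\le0\quad\text{on every good trial with }B=0.\tag{6}$$

Let $U=\langle u,p\rangle$ and $V=(\mathbb AU^2)^{1/2}\ge c$. For $j\le4$, the power $U^j$ is a combination of products of the $p_i$ whose coefficients have absolute sum at most $N^2$. It does not depend on $\theta$. Lemmas 3.7 and 3.8 give
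$$Q(1)=1+o(1),\qquad Q(U)=o(V),\qquad Q(U^2)=(1+o(1))V^2,\qquad Q(U^4)\le CV^4.$$
By Hölder's inequality, $Q(|U|)\ge Q(U^2)^{3/2}Q(U^4)^{-1/2}\ge cV$. Hence the positive part of $U$ satisfies
$$Q(U_+)\ge c.\tag{7}$$

On the other hand, up to negligible terms,
$$Q(\langle u,q-p\rangle^2)\le CL^3\,\mathbb A\langle u,q-p\rangle^2\preceq d^{-1/2}.$$
On a good trial, the Cauchy–Schwarz inequality and Lemma 3.6(ii) give $\langle u,h-q\rangle^2\preceq d\sum_iu_i^2\psi_i$. Each $T_i$ has a bounded density under $\mathbb A$, so $\mathbb A\psi_i\le C\beta$ and $Q(\psi_i)\preceq d/N$. Consequently
$$Q\big(\langle u,h-q\rangle^2\,1_{\rm good}\big)\preceq d^2/N\le N^{-2\epsilon}.$$
The bad trials have negligible $Q$-measure, because the density of $Q$ is at most $\pi KZ=N^{O(1)}$.

By (6), $U_+\le|\langle u,q-p\rangle|+|\langle u,h-q\rangle|$ on good trials with $B=0$. As $|U|\le\sqrt N$ on all trials, we obtain $Q(U_+)=o(1)$. This contradicts (7). $\square$

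### 3.4 Assembling the network

**Proof of Theorem 3.3.** Put $y^\circ=y-\bar y\mathbf 1$. We first find a rigid vector close to $y^\circ$.

Let $\xi_i$ be independent and uniform on $\{0,\dots,N-1\}$. For each integer $M$ with $|M|\le(\|f\|_\infty+2)K$, the variables
$$r_i=\big(\lfloor Ky_i\rfloor+\xi_i-M\big)/K$$
satisfy (R1)–(R3) with the same constants. By a union bound, the probability that one of these vectors has sum zero without being rigid is negligible. Given the data, $\sum_i(\lfloor Ky_i\rfloor+\xi_i)$ is divisible by $N$ with probability $1/N$. So for all but a negligible set of data, some choice of $\xi$ has this divisibility and avoids the failure.

With probability tending to one, $|\bar y|\le\|f\|_\infty+1$, and we may take $M$ to be the quotient. Each $y_i^\circ$ has a bounded density, so also $\min_i|y_i^\circ|\ge N^{-2}$ with probability tending to one. We then have a rational rigid vector $r$ with
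$$r\perp\mathbf 1,\qquad\max_i|r_i-y_i^\circ|\le N^{-4}.\tag{8}$$
It has no zero coordinate, and its sign vector $s$ is that of $y^\circ$.

Let $z$ be the projection of $y$ on $\{\mathbf 1,r\}^\perp$. By (8), $|z|\le|y^\circ-r|\le N^{-3}$. For a pattern $h$, let $\tilde h$ be its projection on $\mathbf 1^\perp$. Rigidity and Carathéodory's theorem give
$$z=\sum_{j=1}^mc_j\tilde h^j,\qquad c_j>0,\tag{9}$$
where the $h^j$ are locked and orthogonal to $r$, and the $\tilde h^j$ are linearly independent. If $m<N-2$, then $y$ lies in the span of fewer than $N$ rational vectors, so its coordinates are dependent over $\mathbb Q$. This has probability zero. Thus $m=N-2$.

Given $n\le N-2$, let $z_n$ be a point closest to $z$ among the nonnegative combinations of at most $n$ of these $\tilde h^j$. The difference $z-z_n$ is orthogonal to each $\tilde h^j$ that has a positive coefficient in $z_n$. It is therefore orthogonal to $z_n$, and $|z_n|\le|z|$.

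Exactly $n$ coefficients are positive. Otherwise $z_n\ne z$, and $\langle z-z_n,z\rangle=|z-z_n|^2>0$. By (9), some $\tilde h^j$ would then have a positive inner product with $z-z_n$, and adding a small multiple of it would improve $z_n$.

Consider the residual $y^\circ-z_n$. It is $z-z_n$ plus a multiple of $r$, so it is orthogonal to $\mathbf 1$ and to the $n$ patterns in use. Its signs are $s$, since $|z_n|\le N^{-3}<\min_i|y_i^\circ|$. Lemma 3.4 gives a valley with floor
$$|y^\circ-z_n|^2=|y^\circ|^2-|z_n|^2\ge|y^\circ|^2-1/N.$$

It remains to see that this valley is spurious. Since $f$ is not almost everywhere constant, $f(\ell_1)$ has nonzero covariance with some threshold function of $\ell_1$, and hence with some $\phi(\Lambda(\ell_1-t))$. By the law of large numbers, with probability tending to one this single unit and the output threshold achieve error at most $|y^\circ|^2-cN$. $\square$

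**Proof of Theorem 3.2.** Attach auxiliary labels to the inputs as in Theorem 3.3, with $f=\operatorname{sign}$ and $\sigma=1$. By (8), with probability tending to one there is a rational rigid vector $r\perp\mathbf 1$ with no zero coordinate. Its existence is a property of the inputs alone.

Now let $y$ be any vector with rationally independent coordinates. Then $\langle y,r\rangle\ne0$. A pattern $h$ is locked by $s$ exactly when $-h$ is locked by $-s$, so $-r$ is also rigid. We may therefore assume that $\lambda=\langle y,r\rangle/|r|^2$ is positive.

Write $y=\bar y\mathbf 1+z+\lambda r$. As before, $z$ has a representation (9) with $m=N-2$. Lemma 3.4 gives a valley with floor $\lambda^2|r|^2>0$, whereas $\inf E=0$ by Proposition 3.1(b). $\square$

## 4 Rectifiers

Let $\phi(t)=\max(t,0)$. These units do not saturate. We pin them instead at vertices of the hyperplane arrangement in weight space, the points at which [8] tests for local minima. A single set of $d-1$ examples can supply all but one of the hyperplanes at every vertex used.

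**Theorem 4.1** *Let the inputs be any $N$ points in general position in $\mathbb R^d$, and let $1\le n\le(N-3d)/2$. For a nonempty open set of label vectors, the network with $n$ rectifiers has a valley with positive floor. It is spurious if $n\ge4\lceil N/d\rceil$.*

**Proof.** Let $S$ be a set of $d-1$ inputs, and let $\mathcal P$ be the two-dimensional space of affine functions vanishing on $S$. As $v$ turns around a circle in $\mathcal P$, each other input is switched on once and off once, at antipodal positions. By general position no two of these events coincide.

Choose a half-turn whose first two events are of opposite kinds, and set aside the inputs of its first $2d+1$ events. On the rest of the half-turn these inputs have constant signs, and both signs occur. Negating the half-turn if necessary, we obtain $d+1$ active inputs and one inactive input. The remaining $m=N-3d$ events lie in the interior of a shorter closed arc. We rescale that arc to a segment $v_\tau$, with the events at $\tau_1<\dots<\tau_m$.

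For $\rho\in\mathbb R^N$ put $\Psi_\rho(v)=\sum_i\rho_i\phi(v(x_i))$. Near the segment, the coefficients of the $d+1$ active inputs can contribute any linear function of $v$. The inactive input contributes nothing, and its coefficient can be used to make $\rho\perp\mathbf 1$. Hence every continuous piecewise-affine function of $\tau$ with breaks among the $\tau_i$ equals $\Psi_\rho(v_\tau)$ for some $\rho\perp\mathbf 1$.

Put $u_j=v_{\tau_{2j-1}}$ and $g^j=(\phi(u_j(x_i)))_i$ for $j\le n$. The numbers $\langle\rho,g^j\rangle$ can be prescribed arbitrarily with $\rho\perp\mathbf 1$, so $\mathbf 1,g^1,\dots,g^n$ are linearly independent.

Choose $\rho$ so that $\Psi_\rho(v_\tau)$ vanishes at the $u_j$ and is positive elsewhere on the segment. Since $|t|=2\phi(t)-t$, we can modify $\rho$ so as to add $\Lambda\sum_{x\in S}|v(x)|$ near the segment, while keeping $\rho\perp\mathbf 1$. For large $\Lambda$ this term dominates the variation of the original function transverse to $\mathcal P$. By positive homogeneity,
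$$\Psi_\rho(u_j)=0,\qquad\Psi_\rho(v)\ge c\operatorname{dist}(v,\mathbb Ru_j)\tag{10}$$
in a conic neighbourhood of each $u_j$, where constants may now depend on the data.

Property (10) survives small changes of $\rho$ orthogonal to $\mathbf 1$ and all $g^j$. Indeed, such a change adds a function with small Lipschitz constant that vanishes on the rays through the $u_j$. The label vectors
$$y=b\mathbf 1+\sum_ja_jg^j-\rho,\qquad a_j>0,$$
with such $\rho$ therefore contain a nonempty open set.

Fix one of them. For a network with weights $b',a_j',v_j$ and all $a'_j>0$, put $u_j'=a_j'v_j$. Let $D$ be the largest of $|b'-b|$ and the $\|u_j'-a_ju_j\|$. Writing the output vector as $y+\rho+\Delta$, we have
$$E=|\rho|^2+2\sum_j\Psi_\rho(u_j')+|\Delta|^2.$$
For $D\le\delta$ with $\delta$ small, (10) applies to each $u_j'$, and linear independence gives
$$|\Delta|\ge cD-C\sum_j\operatorname{dist}(u_j',\mathbb Ru_j).$$
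So $E\ge|\rho|^2$ for $D\le\delta$, and $E\ge|\rho|^2+\kappa$ for $D=\delta$, with some $\kappa>0$. No $a_j'$ can reach zero along a path on which $D\le\delta$. A network with $D=0$ thus lies in a valley with floor $|\rho|^2>0$.

The linear bounded sigmoid is a difference of two rectifiers plus a constant. The last assertion therefore follows from Proposition 3.1(b). $\square$

## 5 Conclusions

For the existence of descent paths from every starting point, what counts is the number of hidden units rather than the number of weights, even on random data. In the setting of Theorem 3.2 the transition takes a single unit. With $N-1$ units, zero error can always be reached without increasing any individual error. With $N-2$ units there are weights from which it cannot be approached, even if individual errors may be traded freely against one another. The restriction proposed by Shawe-Taylor and Cohen thus has the same width threshold as ordinary descent.

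The valleys are open sets, but we have not bounded their volume or the height of their walls. The results are therefore compatible with the success of much smaller networks from a random initialization. They show that such success cannot be explained by the absence of spurious valleys.

Two questions remain. The condition $d\le N^{1/2-\epsilon}$ makes the changes needed to lock a unit small compared with its natural fluctuations, and we do not know whether the threshold stays at $N-1$ for larger $d$. For rectifiers, we do not know whether the open set of labels in Theorem 4.1 can be replaced by almost every label vector.
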